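\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=0.9in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ep}{\epsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Fourier Neural Operators for Path-Dependent SDEs: Approximation Rates and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how large a mirror-padded Fourier neural operator (MFNO) must be to approximate the solution of a path-dependent stochastic differential equation. Lee, Kim, and Park proved approximation outside an event of small probability and for finitely many resolutions of the noise, with no bound on the network. We remove both restrictions, drop the boundedness and differentiability assumptions on the diffusion coefficient, and reach root-mean-square error $\ep$ in the supremum norm with size $\exp(C/\ep)$. If the diffusion coefficient is bounded and uniformly elliptic, size $\exp(\ep^{-2/3-o(1)})$ suffices, and the exponent $2/3$ is optimal. On the same class, every linear method, such as a truncated signature or Wiener chaos expansion, needs $\exp(c/\ep)$ terms. The optimal construction combines an inequality for $\ell^1$-gradients with a feedback change of the noise that the network computes itself.
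\end{abstract}

\section{Introduction}

\subsection{Overview}

Random systems with memory are commonly described by stochastic differential equations (SDEs) whose coefficients depend on the whole past of the solution:
\begin{equation}\label{sde}
dX(t)=b(t,X)\,dt+\sigma(t,X)\,dB(t),\qquad X(0)=\xi .
\end{equation}
Here $X$ takes values in $\R^m$ and $B$ is an $\ell$-dimensional Brownian motion. \citet{LKP} introduced the mirror-padded Fourier neural operator (MFNO) to learn the map $(\xi,B)\mapsto X$. Their main result, Theorem 3.2 of that paper, assumes that $\xi$ is bounded, that the coefficients are Lipschitz, and that $\sigma$ is bounded and differentiable in the sense of functional It\^o calculus, with a bounded Lipschitz vertical derivative. Let $B^n$ be piecewise linear interpolations of $B$ with mesh tending to zero. Given $\ep,\ep'>0$ and $M\in\mathbb N$, the theorem provides an MFNO $\cN$, an integer $M_0$, and an event $D$ with $\mathbb P(D)>1-\ep'$ such that
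\begin{equation}\label{old}
\big(\E\big[\|X-\cN(\xi,B^n)\|_{L^\infty}^2\mid D\big]\big)^{1/2}<\ep
\qquad\text{for } M_0\le n\le M_0+M .
\end{equation}
The proof uses compactness and gives no estimate of the size of $\cN$.

A quantitative theory faces two difficulties. The first is dimension. Accuracy $\ep$ requires at least about $\ep^{-2}$ Brownian increments, and tabulating a function of that many variables takes about $\exp(\ep^{-2})$ entries. We lower this to $\exp(C/\ep)$ by showing that the solution depends weakly on the fine Haar coordinates of the noise.

The second difficulty is that $\exp(C/\ep)$ is the limit of every linear method. To pass it, we use the fact that a functional which is Lipschitz for the supremum norm has a gradient bounded in $\ell^1$. Stochastic integration need not preserve such a bound. We restore it by a feedback control, and we let the network cancel the control by shifting its own input.

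\subsection{Main contributions}

An MFNO has size at most $S$ if it has at most $S$ parameters, each bounded by $e^S$. The architecture and the admissible activation functions are those of \citet{LKP}.

First, we prove \eqref{old} with $D=\Omega$ and $M=\infty$, for a diffusion coefficient that need not be bounded or differentiable (Theorem~\ref{main}). One network serves for the Brownian path itself, for all its sufficiently fine interpolations, and for all initial conditions in a given cube. Its order is $O(\ep^{-2}\log(1/\ep))$ and its size is at most $\exp(C/\ep)$.

Second, we find the exact exponent of the size for uniformly elliptic equations. Size $\exp(\ep^{-2/3-\eta})$ suffices for every $\eta>0$ (Theorem~\ref{elliptic}). Conversely, a single scalar equation with $\sigma=1$ requires size $\exp(\ep^{-2/3+o(1)})$ (Theorem~\ref{lower}).

Third, we separate neural operators from linear methods. A linear space that approximates all solutions in the elliptic class must have dimension at least $\exp(c/\ep)$, and this is sharp up to the constant $c$ (Theorem~\ref{linear}).

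For degenerate $\sigma$ we do not determine the exponent. Our results place it between $2/3$ and $1$.

\subsection{Related literature}

\paragraph{Neural approximation of stochastic processes}
The closest work is \citet{LKP}, whose Wong--Zakai approach was carried over to Volterra equations by \citet{LJP}. Approximation without an exceptional event is known for other models. \citet{CP} obtain it for linear functionals of the signature of interpolated Brownian motion, and \citet{EM} study a network based on Wiener chaos. \citet{KLS} prove density among square-integrable predictable processes, with rates under assumptions of compressibility and Malliavin regularity. As in that paper, we use Hermite polynomials in Haar coordinates, but our hypotheses concern only $b$ and $\sigma$. For Markovian equations, quantitative results are given by \citet{KPT}.

\paragraph{Complexity of operator learning}
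FNOs are due to \citet{Li}, and their universality to \citet{KLM}. \citet{La} proved entropy lower bounds for Lipschitz functionals. For Brownian inputs in $L^2$ these give $\exp(c\ep^{-1/2})$ bits, and Theorem~\ref{lower} follows the same strategy. \citet{AGM} analyze Hermite approximation of Lipschitz operators between Hilbert spaces; see also \citet{Liu} on minimax learning under product measures. For functionals of $B$ that are Lipschitz in $L^2$, a weighted count of Hermite polynomials already leads to the exponent $2/3$. By Theorem~\ref{linear}, no such fixed truncation can do so for \eqref{sde}.

\paragraph{Probabilistic tools}
Adding a restoring drift and removing it by Girsanov's theorem is the generalized coupling method of \citet{HMS} and \citet{KS}. Links between $L^1$ norms of partial derivatives, noise stability, and Lipschitz functions for the supremum norm appear in \citet{KMS} and \citet{Au}. The discretization rate $\sqrt{\log N/N}$ is classical; see \citet{MG} and \citet{FN}.

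\medskip

Section~\ref{sec:model} describes the architecture and shows that it emulates arithmetic circuits. Section~\ref{sec:conv} proves the two approximation theorems. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:con} states what remains open.

\section{Model architecture}\label{sec:model}

We rescale time to $[0,1]$. The Euclidean and Frobenius norms are written $|\cdot|$, the sum of the absolute values of the entries is $|\cdot|_1$, and $\|Y\|_q=(\E|Y|^q)^{1/q}$. For a finite sequence $y$ we put $y^*=\max_i|y_i|$. Constants $c,C>0$ may change from line to line. They depend only on $m$, $\ell$, the activation function, and the quantities $\lambda,q,\eta$ introduced below.

\subsection{Mirror-padded Fourier neural operator}

Fix an activation function $\varrho:\R\to\R$ that is Lipschitz, of class $C^3$, and not a polynomial. For $N\in\mathbb N$ put
\[
h=\frac{2}{2N+1},\qquad t_i=ih,
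\]
so that $1/(2N)\le h\le 1/N$ and $t_N=1-h/2$. On the torus $\R/2\mathbb Z$, let $\mathcal I_N$ be interpolation at $t_0,\dots,t_{2N}$ by trigonometric polynomials of degree at most $N$. Its norm for the supremum norm is at most $2N+1$. A Fourier layer with $d_v$ channels is a map
\[
\mathcal L(v)(t)=\varrho\Big(Wv(t)+\mathsf b(t)+\sum_{|n|\le N}P(n)\hat v(n)e^{\mathrm i\pi nt}\Big),
\]
where $W\in\R^{d_v\times d_v}$, $P(-n)=\overline{P(n)}\in\mathbb C^{d_v\times d_v}$, and $\varrho$ acts on each component.

\begin{definition}[MFNO]
An MFNO of order $N$ is a map on continuous paths of the form
\[
\cN=\mathcal T\circ\mathcal Q\circ\mathcal I_N\circ\mathcal L_L\circ\mathcal I_N\circ\cdots\circ\mathcal L_1\circ\mathcal I_N\circ\mathcal R\circ\mathcal M .
\]
Here $\mathcal M$ extends a path on $[0,1]$ by $a(t)=a(2-t)$, the maps $\mathcal R$ and $\mathcal Q$ multiply by constant matrices, and $\mathcal T$ restricts to $[0,1]$. The parameters are the real and imaginary parts of all matrix entries and the grid values of the biases. The MFNO has \emph{size} at most $S$ if it has at most $S$ parameters, zeros included, and each has absolute value at most $e^S$.
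\end{definition}

Some bound on the parameters is needed for a lower bound that holds for all such activations \citep{MP}. We write $\cN(x,\omega)$ for the output when the input consists of the constant path $x\in\R^m$ and a path $\omega$ in $\R^\ell$ with $\omega(0)=0$. This output depends on $\omega$ only through
\[
g(\omega)=\big(h^{-1/2}(\omega(t_{i+1})-\omega(t_i))\big)_{0\le i<N}\in\R^{\ell N}.
\]

For $y=(y_0,\dots,y_N)\in\R^{m(N+1)}$, let $\bar y$ be the piecewise linear path with $\bar y(t_i)=y_i$ that is constant on $[t_N,1]$. The Jackson kernel $J_N$ is a nonnegative trigonometric polynomial of degree at most $N$ with $\int_{-1}^1J_N=1$ and $\int_{-1}^1|t|J_N(t)\,dt\le C/N$ \citep[Chapter 7]{DL}. Put $\cJ y=J_N*\mathcal M\bar y$. Then $\cJ y=\sum_iy_i\phi_i$ for trigonometric polynomials $0\le\phi_i\le1$ of degree at most $N$, and
\begin{equation}\label{jackson}
\|\cJ y\|_{L^\infty}\le y^*,\qquad \|\cJ y-\bar y\|_{L^\infty}\le C\max_i|y_{i+1}-y_i| .
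\end{equation}

\subsection{Linearly interpolated Brownian motions and arithmetic circuits}

For a partition $\pi$ of $[0,1]$, let $B^\pi$ be the piecewise linear interpolation of $B$. Call $\pi$ \emph{$N$-fine} if its mesh satisfies $|\pi|\le N^{-3}$ or if it contains $t_0,\dots,t_N$. In the second case $\cN(x,B^\pi)=\cN(x,B)$. Write $g=g(B)$ and $g^\pi=g(B^\pi)$. The law of $g$ is the standard Gaussian measure $\mu$ on $\R^{\ell N}$.

\begin{lemma}\label{interp}
Let $N\ge4\ell$ and let $\pi$ be $N$-fine. Then $\|g-g^\pi\|_4\le CN^{-1/2}$, and for each $u\in[0,1]$ the law of $g^\pi+u(g-g^\pi)$ is at most $2\mu$.
\end{lemma}

\begin{proof}
Only the case $|\pi|\le N^{-3}$ needs proof. Each component of $B(t)-B^\pi(t)$ has variance at most $|\pi|/4$. Hence
\[
\E|g-g^\pi|^2\le \ell N|\pi|/h\le2\ell/N\le1/2,
\]
and the first claim follows because $g-g^\pi$ is centered Gaussian. The processes $B^\pi$ and $B-B^\pi$ are independent. So the covariance $\Sigma$ of $g^\pi+u(g-g^\pi)$ satisfies $\Sigma\le I$ and $\operatorname{tr}(I-\Sigma)\le1/2$. Thus $\det\Sigma\ge1/2$, and the density with respect to $\mu$ is at most $(\det\Sigma)^{-1/2}\le2$.
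\end{proof}

\begin{definition}[Cost]
A polynomial map $\Gamma$ has \emph{cost} at most $s$ on a nonempty set $G$ if there is a list of at most $s$ functions, called gates, with the following properties. Each gate is a coordinate, a constant, or the sum or product of two earlier gates. The list contains all coordinates and all components of $\Gamma$. Each gate is bounded by $e^s$ on $G$.
\end{definition}

The next proposition rests on two known devices: difference quotients of the activation \citep{Pin}, and the use of the zeroth Fourier mode as an average \citep{LLS}.

\begin{proposition}\label{emulate}
For large $N$ there is a $C$-Lipschitz function $\chi:\R\to\R$ with $|\chi|\le CN$ and $|\chi(u)-u|\le Cu^2/N$ such that the following holds. If $\Gamma:\R^{m+\ell N}\to\R^{m(N+1)}$ has cost at most $s$ on $G$, then some MFNO of order $N$ and size at most $Cs^4$ satisfies $\|\cN(x,\omega)\|_{L^\infty}\le CN$ for all inputs, and
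\[
\big\|\cN(x,\omega)-\cJ\chi\big(\Gamma(x,g(\omega))\big)\big\|_{L^\infty}\le C/N
\qquad\text{if }(x,g(\omega))\in G .
\]
\end{proposition}

\begin{proof}
Since $\varrho''$ is not constant, there is $a$ such that $\psi=\varrho(\cdot+a)-\varrho$ is not affine. The function $\psi$ is bounded and Lipschitz. Choose $u_0$ with $\psi'(u_0)\psi''(u_0)\ne0$ and define
\begin{align*}
\iota_\delta(u)&=\frac{\psi(u_0+\delta u)-\psi(u_0)}{\delta\psi'(u_0)},\\
\mathfrak m_\delta(u,v)&=\frac{\psi(u_0+\delta u+\delta v)-\psi(u_0+\delta u)-\psi(u_0+\delta v)+\psi(u_0)}{\delta^2\psi''(u_0)} .
\end{align*}
We have $|\iota_\delta(u)-u|\le C\delta u^2$, by Taylor's formula if $|\delta u|\le1$ and by the Lipschitz property otherwise. So $\chi=\iota_{1/N}$ has the stated properties. Taylor's formula also gives $|\mathfrak m_\delta(u,v)-uv|\le C\delta M^3$ for $|u|,|v|\le M\le1/\delta$.

Consider the following exact computation on the grid. The first stage multiplies each input channel by each function $(2N+1)\one_{\{t_i\}}$, $0\le i\le N$. The second stage takes linear combinations of grid averages of these products, producing the coordinates of $(x,g(\omega))$ as constant functions. Each later stage evaluates one gate and copies the earlier ones.

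Replace every product by $\mathfrak m_\delta$, and apply $\iota_\delta$ to the result of every other operation. Each of these two functions is a linear combination of at most eight values of $\varrho$ at affine arguments, and the combination can be absorbed in the next layer. The functions $(2N+1)\one_{\{t_i\}}$ enter through the bias, and averages through $P(0)$. So each stage is one Fourier layer with $O(s)$ channels.

Note that $s\ge N$. On $G$ all exact values are at most $e^{Cs}$, so one stage turns an error $\Delta\le1$ into an error at most $e^{Cs}(\Delta+\delta)$. With $\delta=e^{-C's^2}$ and $C'$ large, the result $\widetilde\Gamma$ is within $1/N$ of $\Gamma$ on $G$. For every input it is constant in $t$.

One more layer computes $y=\chi(\widetilde\Gamma)$, and $y^*\le CN$ for every input. The last layer and $\mathcal Q$ compute $\sum_i\mathfrak m_{N^{-6}}(y_i,\phi_i(t))$ componentwise. On the grid this is within $CN^{-2}$ of $\cJ y$. Since $\mathcal I_N\cJ y=\cJ y$, the output is within $C/N$ of $\cJ y$ everywhere. Both estimates now follow from \eqref{jackson}. There are $O(s^3N)$ parameters, each bounded by $e^{Cs^2}$.
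\end{proof}

\section{Convergence analysis}\label{sec:conv}

We first treat general Lipschitz coefficients and then improve the size under ellipticity.

\subsection{Path-dependent SDEs}

Let $B$ be a Brownian motion for a filtration $(\mathcal F_t)$. For $\gamma\in C([0,1],\R^m)$, let $\gamma_t$ be the path stopped at $t$. We assume the following.

\begin{itemize}
\item[\textbf{(A1)}] The coefficients $b,\sigma$ are Borel, and there is $\lambda\ge1$ such that, for all $s,t,\gamma,\gamma'$,
\begin{gather*}
|b(t,0)|+|\sigma(t,0)|\le\lambda,\qquad
|b(t,\gamma)-b(t,\gamma')|\le\lambda\|\gamma_t-\gamma'_t\|_{L^\infty},\\
|\sigma(t,\gamma)-\sigma(s,\gamma')|\le\lambda\big(|t-s|^{1/2}+\|\gamma_t-\gamma'_s\|_{L^\infty}\big).
\end{gather*}
\end{itemize}

This follows from conditions (R1)--(R3) of \citet{LKP}, and it gives a unique strong solution $X^\xi$ of \eqref{sde}. For an MFNO of order $N$ define
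\[
\mathcal E(\cN)=\sup_{\xi,\pi}\big(\E\|X^\xi-\cN(\xi,B^\pi)\|_{L^\infty}^2\big)^{1/2}.
\]
The supremum is over all $\mathcal F_0$-measurable $\xi$ with values in $[-\lambda,\lambda]^m$ and all $N$-fine $\pi$. Any bounded $\xi$ is covered by enlarging $\lambda$.

\begin{theorem}\label{main}
Assume \textbf{(A1)}. For all sufficiently small $\ep>0$ there is an MFNO $\cN$ of order at most $C\ep^{-2}\log(1/\ep)$ and size at most $\exp(C/\ep)$ such that $\mathcal E(\cN)\le\ep$.
\end{theorem}

The proof takes four lemmas. It is enough to reach error $C\ep$. Throughout this section $\ep$ is small and $N$ is the power of two with
\[
\ep^{-2}\log(1/\ep)\le N<2\ep^{-2}\log(1/\ep).
\]
Thus $\sqrt{\log N/N}\le C\ep$ and $\ep^{-2}\le N\le\ep^{-3}$.

Functions on $\R^{\ell N}$ are regarded as random variables under $\mu$. A sequence $(a_i)$ is \emph{predictable} if $a_i$ depends only on $g_0,\dots,g_{i-1}$. Derivatives of a predictable sequence are predictable. For predictable vectors $a_r$ and matrices $c_r$, the Burkholder--Davis--Gundy inequality in Hilbert space and Minkowski's inequality give
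\begin{equation}\label{bdg}
\Big\|\max_{i\le n}\Big|\sum_{r<i}(ha_r+\sqrt h\,c_rg_r)\Big|\Big\|_q^2
\le Ch\sum_{r<n}\big(\|a_r\|_q^2+\|c_r\|_q^2\big)
\end{equation}
for $q\ge2$ and $n\le N$. The constant does not depend on the dimension of $a_r$.

Convolve the functions
\[
y\mapsto h^{-1}\int_{t_i}^{t_{i+1}}b(t,\bar y_{t_i})\,dt,\qquad y\mapsto\sigma(t_i,\bar y)
\]
with one smooth probability density supported in $\{y^*\le h\}$, and call the results $b_i$ and $\sigma_i$. The convolution changes them by at most $\lambda h$. They depend only on $y_0,\dots,y_i$, are $\lambda$-Lipschitz for the norm $y^*$, and satisfy
\begin{equation}\label{holder}
|\sigma_n(y)-\sigma_i(y)|\le C\Big(\sqrt{t_n-t_i}+\max_{i\le r\le n}|y_r-y_i|\Big),\qquad i\le n .
\end{equation}
Call a smooth function $f$ of $y$ \emph{regular} if $|f(0)|\le C$ and $|\nabla f|_1\le C$. The entries of $y_i$, $b_i$, and $\sigma_i$ are regular. If $f$ is regular and depends only on $y_0,\dots,y_i$, and $Y$ is a $C^1$ function of $g$, the chain rule gives
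\begin{equation}\label{chain}
|\nabla(f(Y))|\le C\max_{r\le i}|\nabla Y_r| .
\end{equation}
The same holds for any family of directional derivatives in place of $\nabla$, and for $|\cdot|_1$ in place of $|\cdot|$.

For $x\in[-\lambda,\lambda]^m$, the Euler scheme $U=U^x$ is
\[
U_0=x,\qquad U_{i+1}=U_i+hb_i(U)+\sqrt h\,\sigma_i(U)g_i .
\]
It is smooth in $g$, and both $U$ and $\nabla U$ have polynomial growth.

\begin{lemma}\label{euler}
For $q\ge2$ and $i\le n$,
\[
\|U^*\|_q\le C,\qquad \Big\|\max_{i\le r\le n}|U_r-U_i|\Big\|_q\le C\sqrt{t_n-t_i},\qquad \|(U^x-U^{x'})^*\|_2\le C|x-x'| .
\]
Moreover, $\E\|X^x-\cJ U^x\|_{L^\infty}^2\le C\ep^2$ and $\|X^x(1)-U^x_N\|_2\le C\ep$.
\end{lemma}

\begin{proof}
The displayed bounds follow from \eqref{bdg} and Gronwall's inequality. Put
\[
O=\max_{i\le N}\ \sup_{t_i\le t\le t_{i+1}\wedge1}|X(t)-X(t_i)|,\qquad A=\sup_t\big(|b(t,X)|+|\sigma(t,X)|\big).
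\]
Linear growth gives $\|A\|_8\le C$. On $\{A\le\sqrt u\}$, the drift over one step is at most $\sqrt u\,h$ and the quadratic variation is at most $uh$. The exponential martingale inequality and a union bound therefore give
\[
\mathbb P\big(O>u\sqrt{h\log N}\big)\le CN^{1-cu}+Cu^{-4},\qquad u\ge4 .
\]
Hence $\|O\|_2\le C\ep$. Let $X^\circ=(X(t_i))_{i\le N}$. For $t\in[t_i,t_{i+1}]$ and $i<N$,
\[
\|X_t-\bar U_{t_i}\|_{L^\infty}\le2O+\max_{r\le i}|X^\circ_r-U_r| .
\]
Subtracting the equations and using \textbf{(A1)} and Doob's inequality, we obtain
\[
\E\max_{i\le n}|X^\circ_i-U_i|^2\le C(h+\E O^2)+Ch\sum_{i<n}\E\max_{r\le i}|X^\circ_r-U_r|^2 .
\]
So $\|(X^\circ-U)^*\|_2\le C\ep$. By \eqref{jackson}, both $\|X-\cJ U\|_{L^\infty}$ and $|X(1)-U_N|$ are at most $CO+(X^\circ-U)^*$.
\end{proof}

Next we pass to Haar coordinates. For $0\le j<\log_2N$, split $\{0,\dots,N-1\}$ into $2^j$ consecutive \emph{cells} of equal length. For a cell $I$, let $e_I$ equal $|I|^{-1/2}$ on the first half of $I$, $-|I|^{-1/2}$ on the second half, and zero elsewhere. The coordinates of level $j$ are the components of the vectors $\sum_re_I(r)g_r$, where $I$ runs over these $2^j$ cells. We add the components of $N^{-1/2}\sum_rg_r$ to level $0$. This gives an orthonormal coordinate system $z=(z_a)$ with $n_j\le2\ell\,2^j$ coordinates at level $j$. Let $\nabla_j$ be the gradient in the coordinates of level $j$.

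\begin{lemma}\label{sens}
For $q\ge2$, we have $\|(\nabla U)^*\|_q\le C$ and $\|(\nabla_jU)^*\|_q\le C2^{-j/2}$.
\end{lemma}

\begin{proof}
Let $j\ge1$. Differentiating the scheme gives
\[
\nabla_jU_i=\sum_{r<i}\Big(h\nabla_j(b_r(U))+\sqrt h\,\nabla_j(\sigma_r(U))g_r\Big)+S_i,\qquad
S_{i,I}=\sqrt h\sum_{r<i}\sigma_r(U)e_I(r).
\]
By \eqref{bdg}, \eqref{chain}, and Gronwall's inequality, $\|(\nabla_jU)^*\|_q\le C\|S^*\|_q$.

Let $r'$ be the first index of the level-$j$ cell containing $r$. If $I\subset[0,i)$, we may replace $\sigma_r$ by $\sigma_r-\sigma_{r'}$ in $S_{i,I}$, because $e_I$ sums to zero. At most one other cell meets $[0,i)$. The Cauchy--Schwarz inequality gives
\[
(S^*)^2\le h\sum_r|\sigma_r(U)-\sigma_{r'}(U)|^2+2^{-j}\max_r|\sigma_r(U)|^2 .
\]
Thus $\|S^*\|_q\le C2^{-j/2}$ by \eqref{holder} and Lemma~\ref{euler}. For the full gradient the same argument applies with $|S_i|^2=h\sum_{r<i}|\sigma_r(U)|^2$. This also covers $j=0$.
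\end{proof}

Let $H_\alpha(z)$ be the orthonormal Hermite polynomials. For $F=\sum c_\alpha H_\alpha$ with square-integrable gradient,
\begin{equation}\label{hermite}
\E|\partial_aF|^2=\sum_\alpha\alpha_ac_\alpha^2 .
\end{equation}
Let $\mathbb B=[-N,N]^{\ell N}$ in the coordinates $g$. Then $\mu(\mathbb B^c)\le e^{-N}$ for large $N$.

\begin{lemma}\label{poly}
Let $P=\sum_{\alpha\in\Lambda}c_\alpha H_\alpha$ with $|c_\alpha|\le C$ and $|\alpha|_1\le N^C$. Let $F$ depend only on $g_0,\dots,g_{i-1}$, and let $\Phi\ge0$ be Borel. Then there is a polynomial $\hat F$ in $g_0,\dots,g_{i-1}$, of cost at most $|\Lambda|N^{C}$ on $\mathbb B$, with $\E\Phi(F-\hat F)\le2\,\E\Phi(F-P)$.
\end{lemma}

\begin{proof}
The recurrence $\sqrt{n+1}\,H_{n+1}(u)=uH_n(u)-\sqrt n\,H_{n-1}(u)$ gives $|H_n(u)|\le(1+|u|)^n$. It computes each $H_\alpha$ with $N^C$ gates, all bounded by $\exp(N^C)$ on $\mathbb B$. So $P$ has the stated cost. Since $\mu(\mathbb B)\ge1/2$, Fubini's theorem provides values of $g_i,\dots,g_{N-1}$ in $[-N,N]^\ell$ at which the conditional expectation of $\Phi(F-P)$ is at most $2\,\E\Phi(F-P)$. Substitute these constants in $P$.
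\end{proof}

The last lemma reduces both approximation theorems to the construction of circuits.

\begin{lemma}\label{reduce}
Suppose that for every $x\in[-\lambda,\lambda]^m$ there are a Borel set $G_x$ and a map $\Gamma^x$ of cost at most $s$ on $G_x$ such that
\[
\mu(G_x^c)\le N^{-m-3},\qquad \|\one_{G_x}(\Gamma^x-U^x)^*\|_2\le C\ep .
\]
Then some MFNO of order $N$ and size at most $s^C$ satisfies $\mathcal E(\cN)\le C\ep$.
\end{lemma}

\begin{proof}
Let $p_\nu$ be the tensor Bernstein basis of degree $N$ on the cube, with its $(N+1)^m$ nodes $x_\nu$. On the cube, $p_\nu\ge0$, $\sum p_\nu=1$, and $\sum p_\nu(x)|x-x_\nu|\le CN^{-1/2}$. Put
\[
\Gamma(x,g)=\sum_\nu p_\nu(x)\Gamma^{x_\nu}(g),\qquad G=\bigcap_\nu G_{x_\nu}.
\]
Then $\mu(G^c)\le CN^{-3}$, and $\|\one_G(\Gamma(x,\cdot)-U^x)^*\|_2\le C\ep$ by Lemma~\ref{euler}. Since $s\ge N$, the cost of $\Gamma$ on $[-\lambda,\lambda]^m\times G$ is at most $s^C$. Let $\cN$ be the MFNO given by Proposition~\ref{emulate}.

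Fix $x$. The quantity $\|\cN(x,\omega)-\cJ U(g(\omega))\|_{L^\infty}$ is a function $\Delta$ of $g(\omega)$, and
\[
\Delta\le C\one_G\Big((\Gamma-U)^*+\frac{1+(U^*)^2}{N}\Big)+\one_{G^c}(CN+U^*).
\]
Hence $\|\Delta(g)\|_2\le C\ep$. By Lemma~\ref{interp}, also $\|\Delta(g^\pi)\|_2\le C\ep$. Lemmas~\ref{interp} and~\ref{sens} give
\[
\|(U(g)-U(g^\pi))^*\|_2\le\|g-g^\pi\|_4\int_0^1\big\|(\nabla U)^*\big(g^\pi+u(g-g^\pi)\big)\big\|_4\,du\le CN^{-1/2}.
\]
With Lemma~\ref{euler} and \eqref{jackson}, this yields $\E\|X^x-\cN(x,B^\pi)\|_{L^\infty}^2\le C\ep^2$, uniformly in $x$ and $\pi$. Finally, condition on $\xi$, which is independent of $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Choose $k=2^{j_0}\in[1/\ep,2/\ep)$ and put $d_j=k^22^{-j+|j-j_0|/2}$. Let $\Lambda$ consist of the $\alpha$ whose total degree in the coordinates of level $j$ is at most $d_j$ for every $j$. Let $F=f(U)=\sum c_\alpha H_\alpha$ with $f$ regular. By \eqref{hermite}, \eqref{chain}, and Lemma~\ref{sens},
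\begin{equation}\label{tail}
\sum_{\alpha\notin\Lambda}c_\alpha^2\le\sum_j\frac{\|\nabla_jF\|_2^2}{d_j}\le Ck^{-2}\sum_j2^{-|j-j_0|/2}\le C\ep^2 .
\end{equation}

To count $\Lambda$, put $r=|j-j_0|$. One of $n_j,d_j$ is at most $a=2\ell k2^{-r/2}$, and both are at most $a'=2\ell k2^{3r/2}$. Therefore
\[
\log\binom{n_j+\lfloor d_j\rfloor}{n_j}\le a\log\frac{2ea'}{a}\le Ck(1+r)2^{-r/2}.
\]
Summing over $j$ gives $|\Lambda|\le e^{Ck}$.

Apply Lemma~\ref{poly} with $\Phi(u)=u^2$ to the entries of $b_i(U)$ and $\sigma_i(U)$. We obtain predictable polynomials $\hat b_i,\hat\sigma_i$ with $L^2$ errors at most $C\ep$. The map
\[
\Gamma^x_i=x+\sum_{r<i}\big(h\hat b_r+\sqrt h\,\hat\sigma_rg_r\big)
\]
has cost at most $\exp(C/\ep)$ on $\mathbb B$, and $\|(\Gamma^x-U^x)^*\|_2\le C\ep$ by \eqref{bdg}. Lemma~\ref{reduce} with $G_x=\mathbb B$ finishes the proof.
\end{proof}

\subsection{Uniformly elliptic equations}

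We now add one condition.

\begin{itemize}
\item[\textbf{(A2)}] For all $t$ and $\gamma$, $|\sigma(t,\gamma)|\le\lambda$ and $\sigma\sigma^\top(t,\gamma)\ge\lambda^{-1}I$.
\end{itemize}

\begin{theorem}\label{elliptic}
Assume \textbf{(A1)} and \textbf{(A2)}, and let $\eta>0$. For all sufficiently small $\ep>0$ there is an MFNO $\cN$ of order at most $C\ep^{-2}\log(1/\ep)$ and size at most $\exp(\ep^{-2/3-\eta})$ such that $\mathcal E(\cN)\le\ep$.
\end{theorem}

The first step is a dimension-free inequality. Let $z$ be a standard Gaussian vector, let $\mathcal H$ be a set of its coordinates, and let $\tau\in(0,1)$. Form $z'$ by replacing each coordinate in $\mathcal H$, independently with probability $\tau$, by a fresh standard Gaussian variable. Define
\[
\cK F(z)=\E[F(z')\mid z],\qquad DF=\sum_{a\in\mathcal H}|\partial_aF| .
\]
A bound on the Euclidean gradient would give an error of order $\sqrt\tau$. A bound on $DF$ gives order $\tau$.

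\begin{lemma}\label{resample}
Let $q\ge2$ be an integer, and let $F$ be $C^1$ with $F$ and $\nabla F$ of polynomial growth. Then
\[
\|(I-\cK)^qF\|_{q/2}\le C_q\,\tau\,\|DF\|_q,
\]
where $C_q$ depends only on $q$.
\end{lemma}

\begin{proof}
Let $\zeta,\zeta'$ be independent standard Gaussian variables. A point $t$ lies between them with probability at most $2\,\mathbb P(\zeta>|t|)\le e^{-t^2/2}$. So $\E|f(\zeta)-f(\zeta')|\le3\,\E|f'(\zeta)|$ for $f\in C^1(\R)$. Now pass from $z$ to $z'$ one coordinate at a time. Each intermediate vector is standard Gaussian and is independent of the decision to resample the next coordinate. Hence
\begin{equation}\label{l1}
\E|F(z)-F(z')|\le3\tau\,\E\,DF .
\end{equation}

Put $F_r=(I-\cK)^rF$ and $\Delta=\tau\|DF\|_q$. Differentiation under the expectation gives $D(\cK F)\le\cK(DF)$. As $\cK$ is a contraction on $L^q$, we have $\|DF_r\|_q\le2^r\|DF\|_q$. We show by induction that
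\[
\|F_r\|_{(r+1)/2}\le C_q\Delta,\qquad 1\le r\le q .
\]
For $r=1$ this follows from \eqref{l1}. Let $1\le r\le q-1$ and $p=(r+2)/2$. Write $u^{\langle p\rangle}=u|u|^{p-1}$, so that $|u-v|^p\le2^{p-1}|u^{\langle p\rangle}-v^{\langle p\rangle}|$. Jensen's inequality, \eqref{l1} for $F_r^{\langle p\rangle}$, and H\"older's inequality give
\[
\|F_{r+1}\|_p^p\le\E|F_r(z)-F_r(z')|^p\le C_q\tau\,\E\big[|F_r|^{p-1}DF_r\big]\le C_q\Delta\,\|F_r\|_{(p-1)q/(q-1)}^{p-1}.
\]
Since $r\le q-1$, we have $(p-1)q/(q-1)\le(r+1)/2$. So the right side is at most $C_q\Delta^p$, which closes the induction.
\end{proof}

The second step builds a controlled scheme for which $DF$ is small. Assume $\eta<1/3$. Fix an integer $q\ge24(2m+9)/\eta$ and set
\[
\kappa=\ep^{-2/3},\qquad k=2^{j_0}\in[\ep^{-2/3-\eta},2\ep^{-2/3-\eta}),\qquad w=1-\kappa h,\qquad\theta=N^{1/q}\kappa^{-1/2}.
\]
Then $0<w<1$ and $N^{1/q}\le\ep^{-\eta/4}$, so
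\begin{equation}\label{param}
k^{-1/2}\le\theta\le\ep^{1/4},\qquad \kappa\theta k^{-1/2}\le\ep^{\eta/4},\qquad \frac{\theta\log N}{k}\le C\ep^{1+\eta/2}.
\end{equation}
Let $\mathcal H$ be the set of Haar coordinates of level $j\ge j_0$. The other $\ell k$ coordinates generate the same $\sigma$-field $\mathcal G$ as the sums of $g$ over the cells of level $j_0$. Let $\underline i$ be the first index of the level-$j_0$ cell containing $i$, and define
\[
\bar b_i=\E[b_i(U_{\cdot\wedge\underline i})\mid\mathcal G],\qquad
\bar\sigma_i=\E[\sigma_{\underline i}(U)\mid\mathcal G],\qquad
Y_i=x+\sum_{r<i}\big(h\bar b_r+\sqrt h\,\bar\sigma_rg_r\big).
\]
The noises in different cells are independent, so $\bar b_i$ and $\bar\sigma_i$ depend only on the cell sums before $\underline i$. In particular they are predictable. Define $Z=Y+V$, where $V_0=0$ and
\begin{equation}\label{V}
V_{i+1}=wV_i+h\beta_i+\sqrt h\,\rho_ig_i,\qquad \beta_i=b_i(Z)-\bar b_i,\qquad\rho_i=\sigma_i(Z)-\bar\sigma_i .
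\end{equation}
Thus $Z$ is the Euler scheme with an extra drift toward $Y$:
\begin{equation}\label{Z}
Z_0=x,\qquad Z_{i+1}=Z_i+hb_i(Z)+\sqrt h\,\sigma_i(Z)g_i-\kappa hV_i .
\end{equation}
All these functions of $g$ are $C^1$, and they and their gradients have polynomial growth.

\begin{lemma}\label{control}
We have $\kappa\|V^*\|_q\le C\ep^{\eta/4}$. If $F=f(Z)$ with $f$ regular, or if $F$ is an entry of $\beta_i$ or $\rho_i$, then
\[
\|F\|_q+\|\nabla F\|_q\le C,\qquad\|DF\|_q\le C\theta\log N .
\]
\end{lemma}

\begin{proof}
Apply \eqref{bdg} for each fixed $i$, use $h\sum_{r\ge0}w^{2r}\le1/\kappa$, and bound the $q$th power of a maximum by a sum. For predictable $a,c$ this gives
\begin{equation}\label{discount}
\Big\|\max_i\Big|\sum_{r<i}w^{i-1-r}(ha_r+\sqrt h\,c_rg_r)\Big|\Big\|_q\le C\theta\max_r\big(\|a_r\|_q+\|c_r\|_q\big).
\end{equation}
All moments below are finite and $\theta\to0$ as $\ep\to0$. So a term on the right that equals $C\theta$ times the left side can be absorbed.

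\emph{Step 1: the size of $V$.} The Gaussian Poincar\'e inequality $\|F-\E F\|_q\le C_q\|\nabla F\|_q$ holds in every dimension with the same constant \citep{Pis}. Apply it conditionally on $\mathcal G$. By Lemma~\ref{sens},
\[
\|f(U)-\E[f(U)\mid\mathcal G]\|_q\le C\sum_{j\ge j_0}2^{-j/2}\le Ck^{-1/2}
\]
for regular $f$. Together with Lemma~\ref{euler} and \eqref{holder}, this yields
\[
\|b_i(U)-\bar b_i\|_q+\|\sigma_i(U)-\bar\sigma_i\|_q\le Ck^{-1/2}.
\]
Then $\|(Y-U)^*\|_q\le Ck^{-1/2}$ by \eqref{bdg}, and so $\|\beta_i\|_q+\|\rho_i\|_q\le C(k^{-1/2}+\|V^*\|_q)$. From \eqref{V} and \eqref{discount} we obtain
\begin{equation}\label{Vsize}
\|V^*\|_q\le C\theta k^{-1/2},\qquad\|\beta_i\|_q+\|\rho_i\|_q\le Ck^{-1/2}.
\end{equation}
By \eqref{param}, this proves the first claim, and $\|Z^*\|_q\le C$. The drift $b_i(Z)-\kappa V_i$ is therefore bounded in $L^q$. Hence \eqref{Z}, \eqref{bdg}, and \eqref{holder} give
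\begin{equation}\label{Zholder}
\|\sigma_r(Z)-\sigma_{r'}(Z)\|_q\le C|t_r-t_{r'}|^{1/2}.
\end{equation}

\emph{Step 2: derivatives of level $j\ge j_0$.} Here $\nabla_j\bar b_r=0$ and $\nabla_j\bar\sigma_r=0$, and $\bar\sigma_r$ is constant in $r$ on each cell $I$ of level $j$. So the block $\sqrt h\sum_{r<i}\bar\sigma_re_I(r)$ of $\nabla_jY_i$ vanishes for all but at most one $I$. Since $\bar\sigma$ is bounded,
\begin{equation}\label{Ylocal}
|\nabla_jY_i|\le|\nabla_jY_i|_1\le C2^{-j/2}.
\end{equation}
Differentiating \eqref{V} gives
\[
\nabla_jV_i=\sum_{r<i}w^{i-1-r}\Big(h\nabla_j(b_r(Z))+\sqrt h\,\nabla_j(\sigma_r(Z))g_r\Big)+S_i,
\]
where now $S_{i,I}=\sqrt h\sum_{r<i}w^{i-1-r}\rho_re_I(r)$. If $I\subset[0,i)$ has first index $r'$, subtract the constant $w^{i-1-r'}\rho_{r'}$ and use the Cauchy--Schwarz inequality:
\[
|S_{i,I}|^2\le h\sum_{r\in I}w^{2(i-1-r)}\big|\rho_r-w^{r-r'}\rho_{r'}\big|^2 .
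\]
We have $\rho_r-\rho_{r'}=\sigma_r(Z)-\sigma_{r'}(Z)$ and $1-w^{r-r'}\le\kappa2^{-j}$. By \eqref{Vsize}, \eqref{Zholder}, and $\kappa\le k\le2^j$,
\[
\|\rho_r-w^{r-r'}\rho_{r'}\|_q\le C\big(2^{-j/2}+\kappa2^{-j}k^{-1/2}\big)\le C2^{-j/2}.
\]
At most one other cell meets $[0,i)$, and for it $\|S_{i,I}\|_q^2\le h\sum_{r\in I}\|\rho_r\|_q^2\le C2^{-j}/k$. Summing over the cells gives $\|S_i\|_q^2\le C2^{-j}/\kappa$. Hence $\|S^*\|_q\le C\theta2^{-j/2}$. Now \eqref{discount}, \eqref{chain}, and \eqref{Ylocal} yield
\[
\|(\nabla_jV)^*\|_q\le C\theta\big(2^{-j/2}+\|(\nabla_jV)^*\|_q\big),
\qquad\text{so}\qquad \|(\nabla_jV)^*\|_q\le C\theta2^{-j/2}.
\]
The array $\nabla_jV_i$ has $O(2^j)$ entries, so $|\nabla_jV_i|_1\le C2^{j/2}|\nabla_jV_i|$. With \eqref{Ylocal} and \eqref{param}, we conclude that $\|\max_i|\nabla_jZ_i|_1\|_q\le C\theta$. Summing over the levels and using the $\ell^1$ form of \eqref{chain} proves the bound on $DF$.

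\emph{Step 3: the full gradient.} By Jensen's inequality and Lemma~\ref{sens}, $\nabla\bar b_i$ and $\nabla\bar\sigma_i$ are bounded in $L^q$. So $\|(\nabla Y)^*\|_q\le C$ by \eqref{bdg} and the boundedness of $\bar\sigma$. In the equation for $\nabla V$, the source term satisfies $|S_i|^2\le h\sum_r|\rho_r|^2\le C$. Thus \eqref{discount} gives $\|(\nabla V)^*\|_q\le C+C\theta\|(\nabla V)^*\|_q$. The remaining claim follows from \eqref{chain}.
\end{proof}

For small $\ep$, the smoothed coefficient satisfies $\sigma_i\sigma_i^\top\ge cI$. So the entries of the right inverse $\sigma_i^+=\sigma_i^\top(\sigma_i\sigma_i^\top)^{-1}$ are regular. Put $A_i=\sigma_i^+(Z)$ and $\ep_1=\ep^{1+\eta/4}$.

\begin{lemma}\label{sparse}
Let $F$ be an entry of $Z_i$, $\beta_i$, $\rho_i$, or $A_i$. There is a polynomial $\hat F$ in $g_0,\dots,g_{i-1}$, of cost at most $\exp(Ck\log^2N)$ on $\mathbb B$, such that
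\[
\mu(|F-\hat F|>\ep_1)\le C\ep^{\eta q/8}.
\]
\end{lemma}

\begin{proof}
Take $\tau=1/k$ and $\widetilde F=F-(I-\cK)^qF$. Lemmas~\ref{resample} and~\ref{control} and \eqref{param} give $\|F-\widetilde F\|_{q/2}\le C\ep^{1+\eta/2}$.

Let $n(\alpha)$ be the number of $a\in\mathcal H$ with $\alpha_a>0$. Then $\cK H_\alpha=(1-\tau)^{n(\alpha)}H_\alpha$. So the Hermite coefficients of $\widetilde F$ are those of $F$ multiplied by
\[
1-\big(1-(1-\tau)^{n(\alpha)}\big)^q\in\big[0,\min(1,qe^{-n(\alpha)/k})\big].
\]
Let $P$ be the part of $\widetilde F$ indexed by
\[
\Lambda=\{\alpha:\ n(\alpha)\le qk\log N,\ |\alpha|_1\le N^{2q}\}.
\]
By \eqref{hermite}, $\|\widetilde F-P\|_2\le qN^{-q}\|F\|_2+N^{-q}\|\nabla F\|_2\le CN^{-q}$. Markov's inequality gives
\[
\mu(|F-P|>\ep_1)\le C\big(\ep^{1+\eta/2}/\ep_1\big)^{q/2}+CN^{-2q}\ep_1^{-2}\le C\ep^{\eta q/8}.
\]
Each $\alpha\in\Lambda$ has at most $\ell k+qk\log N$ nonzero entries, so $|\Lambda|\le\exp(Ck\log^2N)$. Apply Lemma~\ref{poly} with $\Phi(u)=\one_{\{|u|>\ep_1\}}$.
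\end{proof}

\begin{proof}[Proof of Theorem~\ref{elliptic}]
Fix $x$. We shift the noise so that the last term of \eqref{Z} nearly cancels.

\emph{Step 1: the shift.} With the polynomials of Lemma~\ref{sparse}, define
\[
\hat V_0=0,\qquad\hat V_{i+1}=w\hat V_i+h\hat\beta_i+\sqrt h\,\hat\rho_ig_i,\qquad
u_i=\kappa\hat A_i\hat V_i,\qquad u_i^\circ=u_i\one_{\{|u_i|\le1\}} .
\]
Also define the predictable sequences
\[
M_i=\sum_{r<i}\Big(h(\hat\beta_r-\beta_r)+\sqrt h\,(\hat\rho_r-\rho_r)g_r\Big),\qquad
R_i=h\sum_{r<i}\big(\sigma_r(Z)u_r^\circ-\kappa V_r\big).
\]
Let $G$ be the subset of $\mathbb B$ on which all $O(N)$ errors in Lemma~\ref{sparse} are at most $\ep_1$, and
\[
\kappa V^*\le\ep^{\eta/8},\qquad M^*\le\ep/2 .
\]
Where those errors are at most $\ep_1$, the sum $M$ is unchanged if its coefficients are truncated entrywise at $\ep_1$. By \eqref{bdg}, the maximum of the truncated sum has $L^q$ norm at most $C\ep_1$. Lemmas~\ref{control} and~\ref{sparse}, Markov's inequality, and the choice of $q$ now give
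\begin{equation}\label{good}
\mu(G^c)\le CN\ep^{\eta q/8}\le CN^{-2m-8}.
\end{equation}

Put $Q_i=\kappa h\sum_{r<i}(\hat V_r-V_r)$. Subtracting \eqref{V} from the recursion for $\hat V$ gives $\hat V_i-V_i=M_i-Q_i$. Hence $Q_{i+1}=wQ_i+(1-w)M_i$. It follows that $Q^*\le M^*$ and $(\hat V-V)^*\le2M^*$. On $G$ we therefore have $\kappa\hat V^*\le\ep^{\eta/8}+\ep^{1/3}$ and $\hat A^*\le C$, so $u=u^\circ$. Since $\sigma_r(Z)A_r=I$, on $G$ we also have
\begin{equation}\label{residual}
|R_i|=\Big|h\sum_{r<i}\sigma_r(Z)(\hat A_r-A_r)\,\kappa\hat V_r+Q_i\Big|\le C\ep_1+\frac\ep2\le\ep .
\end{equation}

\emph{Step 2: change of variables.} Define $\Psi:\R^{\ell N}\to\R^{\ell N}$ by $\Psi(v)_i=v_i-\sqrt h\,u_i^\circ(v)$. Since $u^\circ$ is predictable, $\Psi$ is a triangular Borel bijection with a triangular Borel inverse. It preserves Lebesgue measure by Fubini's theorem. Thus $\mu(\Psi(E))=\E[\one_EL]$ for Borel sets $E$, where
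\[
L=\exp\sum_{i<N}\Big(\sqrt h\,u_i^\circ\cdot g_i-\frac h2|u_i^\circ|^2\Big).
\]
Successive conditioning gives $\E L^2\le e^{hN}\le e$. Put $G_x=\Psi(G)$. By \eqref{good},
\[
\mu(G_x^c)\le\big(e\,\mu(G^c)\big)^{1/2}\le N^{-m-3}.
\]

\emph{Step 3: comparison with the Euler scheme.} The sequences $\widetilde Z=Z\circ\Psi^{-1}$ and $\widetilde R=R\circ\Psi^{-1}$ are predictable. If $v=\Psi^{-1}(g)$, then $v_i=g_i+\sqrt h\,u_i^\circ(v)$. Evaluating \eqref{Z} at $v$ gives
\[
\widetilde Z_i=x+\sum_{r<i}\Big(hb_r(\widetilde Z)+\sqrt h\,\sigma_r(\widetilde Z)g_r\Big)+\widetilde R_i .
\]
Let $\zeta_n$ be the indicator of $\{\max_{i\le n}|\widetilde R_i|\le\ep\}$, and let $\Delta_n=\zeta_n\max_{i\le n}|\widetilde Z_i-U_i|$. The sequence $\zeta$ is predictable and nonincreasing. On $\{\zeta_n=1\}$ we may therefore multiply the $r$th summand in the difference of the two equations by $\zeta_r$, for all $r<n$. By \eqref{bdg},
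\[
\E\Delta_n^2\le2\ep^2+Ch\sum_{r<n}\E\Delta_r^2 .
\]
So $\|\Delta_N\|_2\le C\ep$. By \eqref{residual}, $\zeta_N=1$ on $G_x$.

\emph{Step 4: the circuit.} On input $g$, compute successively
\[
v_i=g_i+\sqrt h\,u_i(v_0,\dots,v_{i-1}),\qquad i=0,\dots,N-1,
\]
and return $\Gamma^x(g)=\hat Z(v)$. If $g\in G_x$, induction on $i$ shows that $v=\Psi^{-1}(g)\in G\subset\mathbb B$, because $u=u^\circ$ on $G$. Hence $\Gamma^x$ has cost at most $\exp(Ck\log^2N)$ on $G_x$. On that set, $(\Gamma^x-U)^*\le C\ep_1+\Delta_N$.

Lemma~\ref{reduce} now gives an MFNO with error $C\ep$ and size at most $\exp(C\ep^{-2/3-\eta}\log^2(1/\ep))$. The theorem follows on replacing $\ep$ by $\ep/C$ and $\eta$ by $\eta/2$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section $m=\ell=1$ and $\xi=0$. All examples satisfy \textbf{(A1)} and \textbf{(A2)} with $\lambda=2$. We use the Gilbert--Varshamov bound: $\{0,1\}^n$ contains at least $e^{n/8}$ words any two of which differ in at least $n/4$ places. It follows by greedy selection from Hoeffding's inequality.

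\subsection{Network size}

\begin{theorem}\label{lower}
Let $\sigma=1$. There is a bounded drift satisfying \textbf{(A1)} such that, for all sufficiently small $\ep$, every MFNO with $\|X(1)-\cN(0,B)(1)\|_2\le\ep$ has size at least
\[
\exp\big(c\,\ep^{-2/3}(\log(1/\ep))^{-4/3}\big).
\]
Consequently, for this equation the least size $S(\ep)$ of an MFNO with $\mathcal E(\cN)\le\ep$ satisfies
\[
\lim_{\ep\to0}\frac{\log\log S(\ep)}{\log(1/\ep)}=\frac23 .
\]
\end{theorem}

\begin{proof}
We first count networks. In an MFNO of size at most $S$, with $S\ge2$, the order, the depth, and the number of channels are at most $S$. Each layer is $e^{CS}$-Lipschitz on grid values for the maximum norm. By induction over the layers, changing each parameter by at most $\delta\le1$ changes the output by at most $e^{CS^2}(1+\|B\|_{L^\infty})\delta$. Round the parameters to multiples of $e^{-C'S^2}$ with $C'$ large. This produces a set $\mathcal A_S$ of at most $\exp(CS^3)$ random variables such that every such $\cN(0,B)(1)$ is within $e^{-S}$ of $\mathcal A_S$ in $L^2$.

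Next we construct many separated functionals. For $d\in\mathbb N$, let $\Delta_1,\dots,\Delta_d$ be the increments of $\gamma$ over the $d$ equal subintervals of $[0,1/2]$. For $\vartheta:\{-1,1\}^d\to\{0,1\}$ put
\[
f_\vartheta(\gamma)=\tfrac12\,\vartheta(\operatorname{sgn}\Delta_1,\dots,\operatorname{sgn}\Delta_d)\,\min(1,|\Delta_1|,\dots,|\Delta_d|).
\]
As a function of the increments, this is $\frac12$-Lipschitz for the maximum norm on each orthant and vanishes on the boundaries of the orthants. So $f_\vartheta$ is $1$-Lipschitz in $\gamma$. For $\gamma=B$, the signs are uniform and independent of the absolute values. Moreover, $\mathbb P(|\Delta_i|\le a)\le2a\sqrt d$, so $\min_i|\Delta_i|\ge d^{-3/2}/4$ with probability at least $1/2$. The Gilbert--Varshamov bound thus gives a family $\Theta_d$ with $|\Theta_d|\ge\exp(2^d/8)$ and
\[
\|f_\vartheta(B)-f_{\vartheta'}(B)\|_2\ge c\,d^{-3/2}\qquad\text{for distinct }\vartheta,\vartheta'\in\Theta_d .
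\]

Choose $\vartheta_j\in\Theta_{2^j}$ independently and uniformly for $j\ge1$, and set
\[
b(t,\gamma)=\one_{\{t>1/2\}}\sum_{j\ge1}j^{-2}f_{\vartheta_j}(\gamma).
\]
Then $X(1)=B(1)+\frac12\sum_jj^{-2}f_{\vartheta_j}(B)$. Put $d=2^j$, $S_j=2^{d/4}$, and $\ep_j=c'j^{-2}d^{-3/2}$ with $c'$ small. When all other choices are fixed, distinct values of $\vartheta_j$ give variables $X(1)$ more than $4\ep_j$ apart in $L^2$. So the probability, over the choice of the drift, that $X(1)$ is within $2\ep_j$ of $\mathcal A_{S_j}$ is at most
\[
|\mathcal A_{S_j}|/|\Theta_d|\le\exp\big(C2^{3d/4}-2^d/8\big).
\]
This is summable in $j$, and $e^{-S_j}\le\ep_j$ for large $j$. By the Borel--Cantelli lemma, there is a drift such that, for all large $j$, no MFNO of size at most $S_j$ has error at most $\ep_j$.

If $\ep_{j+1}<\ep\le\ep_j$, then $2^j\ge c(\ep\log^2(1/\ep))^{-2/3}$, which proves the size bound. The limit follows from this bound and Theorem~\ref{elliptic}.
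\end{proof}

\subsection{Linear methods and the order of the network}

\begin{theorem}\label{linear}
Let $n(\ep)$ be the least dimension of a linear space $\mathcal V\subset L^2(\mathbb P)$ such that $\operatorname{dist}(X(1),\mathcal V)\le\ep$ for every equation satisfying \textbf{(A1)} and \textbf{(A2)} with $\lambda=2$. For all sufficiently small $\ep$,
\[
\exp(c/\ep)\le n(\ep)\le\exp(C/\ep).
\]
\end{theorem}

\begin{proof}
For the upper bound, apply \eqref{tail} to $F=U_N$ and use Lemma~\ref{euler}. The set $\Lambda$ there does not depend on the coefficients.

For the lower bound, put $d=\lfloor1/(12\ep)\rfloor$ and let $I_1,\dots,I_d$ be the equal open subintervals of $[0,1/2]$. For $\vartheta\in\{0,1\}^d$ define
\[
\sigma_\vartheta(t)=1+\sum_i\vartheta_i\operatorname{dist}(t,I_i^c)^{1/2},\qquad
W_\vartheta=\int_0^{1/2}\sigma_\vartheta\,dB,\qquad\varphi_\vartheta=\cos(d\cdot W_\vartheta).
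\]
Consider the two equations with diffusion coefficient $\sigma_\vartheta$ and with drifts $0$ and $\one_{\{t>1/2\}}d^{-1}\cos(d\cdot\gamma(1/2))$. Their terminal values differ by $\varphi_\vartheta/(2d)$. Hence $\operatorname{dist}(\varphi_\vartheta,\mathcal V)\le4d\ep\le1/3$.

Take $n=\lfloor e^{d/128}/4\rfloor$ words any two of which differ in at least $d/4$ places. Since $\int_{I_i}\operatorname{dist}(t,I_i^c)\,dt=1/(16d^2)$, distinct words satisfy $\operatorname{Var}(W_\vartheta-W_{\vartheta'})\ge1/(64d)$. Also $\operatorname{Var}(W_\vartheta+W_{\vartheta'})\ge2$. The Gram matrix is
\[
\E\varphi_\vartheta\varphi_{\vartheta'}=\tfrac12e^{-d^2\operatorname{Var}(W_\vartheta-W_{\vartheta'})/2}+\tfrac12e^{-d^2\operatorname{Var}(W_\vartheta+W_{\vartheta'})/2}.
\]
Its diagonal entries are at least $1/2$ and its other entries lie in $[0,e^{-d/128}]$. So all its eigenvalues are at least $1/4$. If $\dim\mathcal V<n$, the sum of the squared distances from the $\varphi_\vartheta$ to $\mathcal V$ is at least the sum of the $n-\dim\mathcal V$ smallest eigenvalues. Therefore $(n-\dim\mathcal V)/4\le n/9$, and in all cases $\dim\mathcal V\ge5n/9$.
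\end{proof}

Finally, the order in Theorems~\ref{main} and~\ref{elliptic} is optimal up to a constant. The argument is standard \citep[see][]{MG}.

\begin{proposition}
For small $\ep$, an MFNO of order $N$ with $\E\|B-\cN(0,B)\|_{L^\infty}\le\ep$ has $N\ge c\,\ep^{-2}\log(1/\ep)$.
\end{proposition}

\begin{proof}
The variables $\zeta_i=B(t_i+h/2)-\frac12(B(t_i)+B(t_{i+1}))$, $i<N$, are independent centered Gaussians of variance $h/4$, independent of $g$. The errors at the midpoints have the form $\zeta+a(g)$. By symmetry and the triangle inequality,
\[
\ep\ge\E(\zeta+a(g))^*\ge\E\zeta^*\ge c\sqrt{\log(N+1)/N}.
\]
This gives first $N\ge c\ep^{-2}$ and then the stated bound.
\end{proof}

\section{Conclusion}\label{sec:con}

A single MFNO approximates the solution of a Lipschitz path-dependent SDE in mean square, uniformly in time, with no exceptional event and for all sufficiently fine interpolations of the noise. For uniformly elliptic equations, the worst-case size is $\exp(\ep^{-2/3+o(1)})$, whereas linear methods need dimension $\exp(\Theta(1/\ep))$. Polynomial size therefore requires more structure than Lipschitz continuity of the coefficients.

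Ellipticity is used to turn the control in \eqref{Z} into a shift of the noise. Whether the exponent $2/3$ holds without it remains open. Our theorems assert the existence of networks of a fixed order. They do not address training, or the reuse of the same weights at a different order.

\end{document}
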